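# A Direct Proof of Polynomial Complexity for Minimum-Time Scheduling with Cardinality-Based Rates and a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of clearing the backlogs of interfering wireless links as early as possible. The links are partitioned into clusters, and the rate of an active link depends only on its cluster and on the number of active links in each cluster. He, Angelakis, Ephremides, and Yuan proved that the problem is solvable in polynomial time for a fixed number of clusters. We give a simpler proof of their theorem, with rational input as usual. A linear program allocates time to the links, and McNaughton's wrap-around rule turns the allocation into an optimal schedule. The proof needs no duality, exchange argument, or ordering of the demands. It also applies when each link has its own rate function of the numbers of active links.

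**Index Terms:** complexity, linear programming, scheduling, wireless networks.

## I. Introduction

Links that transmit together on one channel slow each other down. The Minimum-Time Scheduling Problem (MTSP) asks how to share time among sets of links so that all backlogs are cleared as early as possible. It is a linear program (LP), and its difficulty is that it has a variable for every nonempty set of links.

We consider networks in which the links form clusters and interference depends only on how many links of each cluster are active. A typical case is an uplink in which users reach the base station at one of a few received power levels.

### A. Related Work

Angelakis et al. [1] showed that MTSP is NP-hard for rates that are continuous and strictly increasing in the signal-to-interference-and-noise ratio. They also proved it tractable when the rates depend only on the number of active links.

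He et al. [4, Theorem 1] extended the latter result to any fixed number of clusters. This is the theorem proved here. Their proof passes to the LP dual, sorts an optimal dual solution by an exchange argument, and discards the constraints that the ordering makes redundant. A second proof can be assembled from their pricing routine [4, Section V-B] and the equivalence of separation and optimization [3].

Our tools are classical. The wrap-around rule is due to McNaughton [8], and the same construction underlies Madow's systematic sampling [7]. Computing time totals by an LP and arranging them afterwards is the approach of Lawler and Labetoulle [6] to preemptive machine scheduling. Giving each operating mode its own copy of the variables follows Balas [2]. A rotation of links with equal time shares also appears in [4, Theorem 2], where it is used to decompose instances with uniform demand in each cluster.

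### B. Contributions and Organization

Our contribution is the observation that these tools prove the whole theorem directly. We write down constraints that the time totals of any schedule plainly satisfy, and show by a single construction that they are also sufficient. The only result used without proof is that an explicitly given LP can be solved in polynomial time, which [4] uses as well.

Section II defines the problem. Section III gives the proof, followed by an example and a comparison with the earlier arguments. Section IV concludes.

## II. System Model

### A. The Minimum-Time Scheduling Problem

Let $\mathcal N=\{1,\dots,N\}$ be the set of links, and let $d_i\ge 0$ be the demand of link $i$. A ***group*** is a nonempty subset of $\mathcal N$, and $\mathcal H$ is the set of all groups. While group $c$ is active, each link $i\in c$ transmits at rate $r_{ic}\ge 0$ and the other links are silent. With $t_c$ denoting the time given to $c$, MTSP is

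$$
\begin{aligned}
\min\quad & \sum_{c\in\mathcal H} t_c && &&\text{(1a)}\\
\text{s.t.}\quad & \sum_{c\ni i} r_{ic}\,t_c=d_i, && i\in\mathcal N, &&\text{(1b)}\\
& t_c\ge 0, && c\in\mathcal H. &&\text{(1c)}
\end{aligned}
$$

A ***schedule*** is a feasible solution of (1), and its ***length*** is its objective value.

### B. Multi-Cluster Cardinality-Based Rates

We are given a partition of $\mathcal N$ into clusters $\mathcal N_1,\dots,\mathcal N_K$. The ***profile*** of a group $c$ is

$$
g(c)=\big(|c\cap\mathcal N_1|,\dots,|c\cap\mathcal N_K|\big).
$$

The set $\mathcal G$ of all profiles excludes the zero vector and has size

$$
|\mathcal G|=\prod_{j=1}^K\big(|\mathcal N_j|+1\big)-1<(N+1)^K .
$$

The rates are *multi-cluster cardinality-based* if there are numbers $r^j_g$ such that $r_{ic}=r^j_{g(c)}$ whenever $i\in c\cap\mathcal N_j$. We set $r^j_g=0$ when $g_j=0$, and write $r_i(g)=r^j_g$ for $i\in\mathcal N_j$. As in [4], this problem class is denoted by $(N,\boldsymbol d,\boldsymbol r,K)$.

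Demands and rates are rational numbers in binary encoding. The rates may be listed in a table or supplied by a polynomial-time routine, since $K|\mathcal G|$ calls suffice to fill the table.

## III. Complexity Consideration

We use Khachiyan's theorem [5] (see also [9, Chapter 13]): given an explicit LP with rational coefficients, one can find an optimal solution, or determine that none exists, in time polynomial in its encoding length.

**Theorem 1** (He et al. [4]). *For every fixed $K$, the class $(N,\boldsymbol d,\boldsymbol r,K)$ with rational data is solvable in polynomial time. That is, one can compute a schedule of minimum length, or determine that no schedule exists.*

*Proof.* Given a schedule, let $\tau_g$ be the total time it spends on groups of profile $g$, and let $x_{ig}$ be the part of that time in which link $i$ is active. These totals are feasible for the following LP, and their objective value is the length of the schedule.

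$$
\begin{aligned}
\min\quad & \sum_{g\in\mathcal G}\tau_g && &&\text{(2a)}\\
\text{s.t.}\quad & \sum_{g\in\mathcal G} r_i(g)\,x_{ig}=d_i, && i\in\mathcal N, &&\text{(2b)}\\
& \sum_{i\in\mathcal N_j}x_{ig}=g_j\,\tau_g, && g\in\mathcal G,\ 1\le j\le K, &&\text{(2c)}\\
& 0\le x_{ig}\le\tau_g, && g\in\mathcal G,\ i\in\mathcal N. &&\text{(2d)}
\end{aligned}
$$

Indeed, (2b) restates (1b), (2c) holds because exactly $g_j$ links of cluster $j$ are active under profile $g$, and (2d) holds by definition.

Conversely, take any feasible solution of (2). For each $g$ with $\tau_g>0$, lay half-open arcs of lengths $x_{ig}$, one per link, end to end around a circle of circumference $\tau_g$, one cluster after another. By (2d), no arc overlaps itself. By (2c), the arcs of cluster $j$ make exactly $g_j$ full turns. Hence the links whose arcs cover any given point form a group of profile $g$.

The arc endpoints cut the circle into at most $N$ pieces, and this group is constant on each piece. Activate each piece's group for the length of that piece. This takes time $\tau_g$, during which link $i$ transmits for time $x_{ig}$ at rate $r_i(g)$. Profiles with $\tau_g=0$ contribute nothing, by (2d). By (2b), the circles together give a schedule, and its length is $\sum_g\tau_g$.

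Thus (1) is feasible exactly when (2) is, and an optimal solution of (2) yields an optimal schedule. For fixed $K$, LP (2) has $O(N^{K+1})$ variables and constraints, so it is solvable in polynomial time. The arc endpoints are partial sums of the $x_{ig}$ reduced modulo $\tau_g$, so the schedule is also computed in polynomial time. ∎

To illustrate the construction, take clusters $\{1,2,3\}$ and $\{4,5\}$, profile $g=(2,1)$, time $\tau_g=6$, and $(x_{1g},\dots,x_{5g})=(5,4,3,2,4)$. Table I shows the circle cut open at $0$. The arcs are laid along the rows, and each column is a group.

**Table I. The wrap-around construction (entries are links)**

| Piece | $[0,2)$ | $[2,3)$ | $[3,5)$ | $[5,6)$ |
|---|:-:|:-:|:-:|:-:|
| Cluster 1, first turn | 1 | 1 | 1 | 2 |
| Cluster 1, second turn | 2 | 2 | 3 | 3 |
| Cluster 2, single turn | 4 | 5 | 5 | 5 |

**Remark 1.** The proof never compares two rates. Theorem 1 therefore holds for arbitrary nonnegative rational rates $r_i(g)$ that depend on the link and the profile. For example, links in one cluster may use different coding schemes, in which case the exchange argument of [4] does not apply. The assumption in [1], [4] that rates cannot increase when a group is enlarged is not needed either.

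**Remark 2.** The circle replaces all three steps by which [4] reaches a small LP: duality, the exchange argument, and the removal of dominated constraints. Moreover, those steps deliver the optimal *length*, and a further argument is needed to obtain a schedule. The groups whose constraints are retained do not suffice for this purpose.

For example, take one cluster of three links with unit demands, and rates $1,1,\tfrac13$ for groups of sizes $1,2,3$. The retained groups are $\{1\}$, $\{1,2\}$, and $\{1,2,3\}$, and they need time $3$ to serve link 3. Running each of the three pairs for time $\tfrac12$ clears all demands in time $\tfrac32$.

**Remark 3.** The route through separation does recover a schedule, and it also extends to the rates of Remark 1. However, it relies on duality, on the ellipsoid method for exponentially many implicitly given constraints, and on recovering a primal solution from the oracle calls [3]. The proof above makes one call to any polynomial-time LP solver. We claim no improvement in running time, since (2) is larger than the reduced dual of [4].

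## IV. Conclusions

With multi-cluster cardinality-based rates, it is enough to decide how long each profile is used and how long each link is active under it. Any totals satisfying (2c) and (2d) can be realized by wrapping arcs around a circle. For a fixed number of clusters and rational data, this gives an optimal schedule in polynomial time.
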